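# Strong convergence of the proximal point algorithm under one second-order cone constraint: a closed range criterion and a counterexample of degree two

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the minimization of $\frac12\|Lx-b\|^2$ under a single constraint $\|Bx+c\|\le\langle a,x\rangle+\beta$, where $L$ and $B$ are bounded linear operators between real Hilbert spaces. Fix $L$ and a nonsummable sequence of positive step sizes. We prove that the proximal point algorithm converges strongly, for all solvable problems of this form and all starting points, if and only if $L$ has closed range. The same criterion holds for the projected gradient method with steps at most $\|L\|^{-2}$.

The proof gives an explicit counterexample of degree two to Rockafellar's strong convergence question: a diagonal quadratic form minimized over a quadratic cone in $\ell^2$. On this example, with nonsummable steps at most one, the proximal point algorithm converges in norm only when its first iterate is already the solution. With a constant step at most one, the Douglas–Rachford method and FISTA fail to converge in norm from every nonzero feasible point. As an application, alternating projections between a closed affine subspace and a convex set meeting it always converge strongly if the set is defined by one second-order cone constraint, but need not if it is defined by two.

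**Keywords:** Proximal point algorithm, Strong convergence, Second-order cone, Ill-posed problem, Alternating projections, Composite operators

## Introduction

All spaces in this paper are real Hilbert spaces, and $P_C$ denotes the metric projection onto a nonempty closed convex set $C$. Let $L:H\to H_1$ and $B:H\to H_2$ be bounded linear operators, and let $a\in H$, $b\in H_1$, $c\in H_2$ and $\beta\in\mathbb R$. A set is defined by one *second-order cone constraint* if it has the form

$$C=\{x\in H:\ \|Bx+c\|\le\langle a,x\rangle+\beta\}.\tag{1}$$

Such a set is closed and convex, and is described by one quadratic and one linear inequality. When $c=0$ and $\beta=0$, we call it a *quadratic cone*. Our subject is the problem

$$\min_{x\in C}f(x),\qquad f(x):=\tfrac12\|Lx-b\|^2.\tag{2}$$

Here are two situations in which it occurs.

### Constrained inverse problems

Half-spaces, balls, ellipsoids and closed affine subspaces have the form (1). So does the robust linear constraint "$\langle a+B^*u,x\rangle+\beta\ge0$ whenever $\|u\|\le1$". Problem (2) is the equation $Lx=b$ combined with prior information of this kind. The equation is ill-posed when the range of $L$ is not closed, as for every compact operator of infinite rank. A standard solver is the projected gradient, or projected Landweber, method [1].

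### Convex feasibility problems

Let $V$ be a closed affine subspace, let $L$ be the orthogonal projection onto $(V-V)^\perp$, and let $b=Lv$ with $v\in V$. Then $f=\frac12\operatorname{dist}(\cdot,V)^2$. The projected gradient method with unit step is the method of alternating projections $x_n=P_CP_Vx_{n-1}$.

The proximal point algorithm (PPA) of Martinet [2] and Rockafellar [3] converges weakly to a minimizer of a proper lower semi-continuous convex function, provided that a minimizer exists and the steps are nonsummable [4]. Rockafellar asked whether the convergence is strong. Güler [5] showed that it need not be, using a function which Baillon [6] had built as an infinite series. A second source of counterexamples is the following result.

**Theorem 1** (Hundal [7]; see also [8]) *There are a closed convex cone $C$ and a closed hyperplane $V$ in $\ell^2$, with $C\cap V=\{0\}$, for which some sequence of alternating projections converges weakly but not strongly.*

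Hundal's cone is generated by a curve that visits infinitely many orthogonal directions. Failure of norm convergence has since been established for the Douglas–Rachford method [9, 10], for Cesàro means of firmly nonexpansive iterates and of alternating projections [11, 12], and for FISTA [13]. In the positive direction, gradient flows converge strongly for even functions (Bruck [14]) and under a weakened form of evenness (Okochi [15]).

The counterexamples are the usual reason for modifying the PPA, as in [16]. Following the viscosity method of Marino and Xu [17], Sow [18] considered the scheme

$$\begin{cases}u_n=\operatorname{argmin}_{u\in K}\big[g(u)+\frac1{2\lambda_n}\|u-x_n\|^2\big],\\ v_n=\theta_nu_n+(1-\theta_n)T_1\circ T_2u_n,\\ x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_n\eta M)J^B_{\lambda_n}(v_n-\lambda_nAv_n)\big),\end{cases}\tag{3}$$

written here in his notation. He proved strong convergence to a common solution of a minimization problem, an inclusion and a fixed point problem. His hypotheses include $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

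As far as we know, none of the published counterexamples is described by finitely many polynomial inequalities. They therefore leave open whether the extra terms in (3) are needed for ordinary optimization models.

**Q1** Can the PPA fail to converge strongly when the objective and the constraints are given by finitely many continuous polynomials?

**Q2** For which operators $L$ does the unmodified PPA converge strongly on all solvable problems (2)?

We show that failure already occurs in degree two. For a sufficiently large integer $N$, an example is

$$\min\ \frac12\sum_{k>N}4^{-k}\xi_k^2\quad\text{subject to}\quad\Big(\sum_{k>N}(\xi_k-\xi_{k-1})^2\Big)^{1/2}\le20\sum_{k>N}k^{-3/2}\xi_k,\tag{4}$$

where $x=(\xi_k)_{k>N}$ is square summable and $\xi_N:=0$. With nonsummable steps at most $4^N$, the PPA fails to converge strongly from an open dense set of starting points (Theorem 3). For any fixed nonsummable steps, the answer to Q2 is that $L$ must have closed range, and that this suffices (Theorem 5).

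The negative result shares with [6, 7] the principle that turns through square summable angles cost little norm. In our example no path is prescribed, and a single inequality forces this behavior on all nonzero feasible points. The positive result develops the reflection argument of [14, 15]. Since a cone has no symmetry at its vertex, we reflect through the current iterate instead.

## Preliminaries

Put $A:=L^*L$ and $J_\lambda:=(I+\lambda\nabla f)^{-1}$. We consider five methods for (2). The first two are the PPA and the projected gradient method:

$$x_n=\operatorname{argmin}_{y\in C}\Big[f(y)+\frac1{2\lambda_n}\|y-x_{n-1}\|^2\Big],\tag{PP}$$

$$x_n=P_C\big(x_{n-1}-\lambda_n\nabla f(x_{n-1})\big).\tag{PG}$$

In both we always assume $\lambda_n>0$ and $\sum\lambda_n=\infty$. In (PG) we also assume $\lambda_n\|L\|^2\le1$.

The other three use a constant step $\lambda\in(0,1]$ with $\lambda\|L\|^2\le1$. They are the composite proximal iteration, the Douglas–Rachford method [19] and FISTA [20]:

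$$x_n=P_C\circ J_\lambda x_{n-1},\tag{CP}$$

$$x_n=x_{n-1}-J_\lambda x_{n-1}+P_C(2J_\lambda x_{n-1}-x_{n-1}),\tag{DR}$$

$$\begin{cases}y_n=(1-\tau_n^{-1})x_{n-1}+\tau_n^{-1}z_{n-1},\\ x_n=P_C(y_n-\lambda\nabla f(y_n)),\\ z_n=x_{n-1}+\tau_n(x_n-x_{n-1}).\end{cases}\tag{FI}$$

In (FI), $z_0=x_0$, $\tau_0=0$, and $\tau_n\ge1$ solves $\tau_n^2-\tau_n=\tau_{n-1}^2$. For (CP) and (DR) we write $\lambda_n:=\lambda$.

**Lemma 1** ([5], [20]) *Let $C$ be a nonempty closed convex set, $x\in H$ and $y\in C$. If $x^+$ is obtained from $x$ by a step of (PP) of size $\lambda>0$, then*

$$\|x^+-y\|^2\le\|x-y\|^2-\|x^+-x\|^2+2\lambda\big(f(y)-f(x^+)\big).\tag{5}$$

*If it is obtained by a step of (PG) of size $\lambda>0$ with $\lambda\|L\|^2\le1$, then*

$$\|x^+-y\|^2\le\|x-y\|^2+2\lambda\big(f(y)-f(x^+)\big).\tag{6}$$

Inequality (5) covers $J_\lambda$ (take $C=H$) and $P_C$ (take $f=0$).

**Definition 1** *A scale of order $N$ for $L$ consists of an orthonormal sequence $\{e_k\}_{k>N}$, with closed linear span $E$, and positive numbers $\{q_k\}_{k\ge N}$ such that $q_N\le4^{-N}$, $q_{k+1}\le q_k/4$ and*

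$$\|Lx\|^2\ge\sum_{k>N}q_k\langle x,e_k\rangle^2\quad(x\in H),\qquad\|Ly\|^2\le2\sum_{k>N}q_k\langle y,e_k\rangle^2\quad(y\in E).\tag{7}$$

*A positive sequence $\{w_n\}_{n\ge1}$, with partial sums $\sigma_n$ and $\sigma_0=0$, is adapted to the scale if, for every $m>N$, some $\sigma_n$ lies in $[1/q_m,1/q_{m+1}]$.*

**Lemma 2** *Let $\{w_n\}$ be positive and nonsummable, and let $N\ge1$.*

*(i) If the range of $L$ is not closed, then $L$ has a scale of order $N$ to which $\{w_n\}$ is adapted.*

*(ii) If $w_n\le\max\{4^N,3\sigma_{n-1}\}$ for all $n$, then $\{w_n\}$ is adapted to every scale of order $N$.*

*Proof* (i) The spectrum of $A$ contains arbitrarily small positive numbers. Otherwise $L$ would be bounded below on $(\ker L)^\perp$ and would have closed range.

Put $q_N=4^{-N}$. Given $q_m$, choose $n$ with $\sigma_n\ge1/q_m$. Then choose a spectral value $s>0$ so small that
$$q_{m+1}:=2s/3\le\min\{q_m/4,\,1/\sigma_n\}.$$
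The intervals $[q_k,2q_k]$, $k>N$, are disjoint, and each has a spectral value in its interior. Let $e_k$ be a unit vector in the corresponding spectral subspace of $A$. The spectral theorem gives (7).

(ii) Let $n$ be the first index with $\sigma_n\ge1/q_m$. Since $\sigma_{n-1}<1/q_m$ and $4^N\le1/q_m$, we get $\sigma_n\le4/q_m\le1/q_{m+1}$. □

## Main results

We first attach a cone to a scale of order $N\ge15$. Let $P$ be the orthogonal projection onto $E$. For $m\ge N$, let $E_m$ be the closed span of $\{e_k:k>m\}$. Define

$$Sx:=\sum_{k>N}\langle x,e_k\rangle e_{k+1},\qquad B:=P-S,\qquad a:=20\sum_{k>N}k^{-3/2}e_k,$$

$$\rho(x):=\|Bx\|-\langle a,x\rangle,\qquad K:=\{x\in H:\rho(x)\le0\}.\tag{8}$$

The function $\rho$ is sublinear and $\rho=\rho\circ P$. On $E$, the shift $S$ is an isometry commuting with $B$.

**Lemma 3** *Let $m\ge N$.*

*(i) For $x\in E_m$, we have $|\langle a,x\rangle|\le15\|x\|/m$ and $|\langle a,Sx-x\rangle|\le15\|x\|/m^2$. Moreover, $\rho$ is $3$-Lipschitzian on $H$.*

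*(ii) There is $\varphi_m\in E_{2m}$ with $\|\varphi_m\|\le1$ and $\rho(\varphi_m)\le-1/m$.*

*Proof* (i) The two estimates follow from the Cauchy–Schwarz inequality and
$$\sum_{k>m}k^{-3}\le\frac1{2m^2},\qquad0\le k^{-3/2}-(k+1)^{-3/2}\le\tfrac32k^{-5/2},\qquad\sum_{k>m}k^{-5}\le\frac1{4m^4}.$$
In particular $\|a\|\le15/N\le1$. Also $\|B\|\le2$.

(ii) Take $\varphi_m:=m^{-3/2}\sum_k\max\{m-|k-3m|,0\}\,e_k$. Then
$$\|\varphi_m\|^2=\frac{2m^3+m}{3m^3}\le1,\qquad\|B\varphi_m\|=\frac{\sqrt2}m,\qquad\langle a,\varphi_m\rangle\ge20(4m)^{-3/2}m^{1/2}=\frac5{2m}.$$
Since $5/2-\sqrt2>1$, the claim follows. □

The next lemma says that a small displacement makes the objective much smaller while restoring the constraint.

**Lemma 4** *There are absolute constants $N_0$ and $C_0$ with the following property. Let $m\ge N\ge N_0$, and let $x\in E$ satisfy*

$$\|x\|\le1,\qquad\sum_{k>N}q_k\langle x,e_k\rangle^2\le6q_m,\qquad\rho(x)\le m^{-2}.\tag{9}$$

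*Then there is $y\in K\cap E$ such that*

$$\|y-x\|\le h_m:=C_0\frac{\log m}m,\qquad\|Ly\|^2\le q_{m+2}\,m^{-4}\|y\|^2.\tag{10}$$

*Proof* Put $r:=\lceil2\log_2m\rceil$, so that $4^{-r}\le m^{-4}$. Choose $N_0\ge15$ so that $r+2\le m/2$ for all $m\ge N_0$. There are three steps.

**Step 1: Truncation.** Let $m':=\max\{N,m-r\}\ge m/2$, and let $u$ be the orthogonal projection of $x$ onto $E_{m'}$. If $m'=N$, then $u=x$. Otherwise (9) gives
$$\|x-u\|^2\le6q_m/q_{m-r}\le6m^{-4}.$$
In both cases $\|x-u\|\le3m^{-2}$, and so $\rho(u)\le10m^{-2}$. By Lemma 3(i),
$$\|u-Su\|=\rho(u)+\langle a,u\rangle\le\frac{10}{m^2}+\frac{30}m\le\frac{40}m.$$

**Step 2: Shift.** Let $\ell:=2r+2$ and $v:=S^\ell u\in E_{m+r+2}$. Then $\|v-u\|\le40\ell/m$ and $\|Bv\|=\|Bu\|$. Applying Lemma 3(i) to $u,Su,\dots,S^{\ell-1}u\in E_{m'}$, we get $|\langle a,v-u\rangle|\le60\ell/m^2$. Hence $\rho(v)\le70\ell/m^2$.

**Step 3: Correction.** Put $y:=v+(70\ell/m)\varphi_m$. By sublinearity and Lemma 3(ii), $\rho(y)\le0$. Moreover,
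$$\|y-x\|\le3m^{-2}+110\ell/m,$$
which gives the first part of (10). Since $2m\ge m+r+2$, we have $y\in E_{m+r+2}$. Thus (7) yields
$$\|Ly\|^2\le2q_{m+r+3}\|y\|^2\le q_{m+2}\,m^{-4}\|y\|^2.\qquad\square$$

We now turn this into a lower bound for the norms of iterates. Write
$$\Phi(x):=\|Lx\|^2+\operatorname{dist}(x,K)^2.$$
This function is convex.

**Lemma 5** *For every $\varepsilon\in(0,1)$ there is $N(\varepsilon)$, depending only on $\varepsilon$, such that the following holds for every scale of order $N\ge N(\varepsilon)$. Let $\{w_n\}$ be adapted to the scale, and let $\{z_n\}_{n\ge0}\subset H$ with $z_0\in K\cap E$. Put $\bar z_0:=z_0$ and $\bar z_n:=\sigma_n^{-1}\sum_{i=1}^nw_iz_i$. Suppose there are numbers $\delta_n\ge0$, with $\delta_0=0$, such that for all $n\ge1$,*

$$\|z_n-y\|^2+\delta_n\le\|z_{n-1}-y\|^2+\delta_{n-1}+w_n\|Ly\|^2\quad\forall y\in K,\tag{11}$$

$$\sigma_n\Phi(\bar z_n)\le6\delta_n.\tag{12}$$

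*Then $\|\bar z_n\|\ge(1-\varepsilon)\|z_0\|$ for all $n$.*

*Proof* Choose $N(\varepsilon)\ge N_0$ so that $h_m\le1/4$ for $m\ge N(\varepsilon)$ and

$$\sum_{m\ge N(\varepsilon)}(2h_m^2+m^{-2})\le\min\{\varepsilon,1/2\}.\tag{13}$$

By homogeneity we may assume $\|z_0\|=1$. Taking $y=0$ in (11) gives

$$\|z_n\|^2+\delta_n\le1.\tag{14}$$

**Step 1.** Let $y\in K$, $R>0$ and $0\le n<l$. Sum (11), with $Ry$ in place of $y$, over the indices $n+1,\dots,l$. Using (14), we obtain
$$2R\langle z_n-z_l,y\rangle\le1+R^2\sigma_l\|Ly\|^2.$$
Optimizing in $R$ gives $\langle z_n-z_l,y\rangle\le\sqrt{\sigma_l}\,\|Ly\|$. The vector $\bar z_n-\bar z_l$ equals $1-\sigma_n/\sigma_l$ times a convex combination of differences $z_i-z_j$ with $i\le n<j\le l$. Therefore

$$\langle\bar z_l,y\rangle\ge\langle\bar z_n,y\rangle-\sqrt{\sigma_l}\,\|Ly\|\qquad(0\le n\le l,\ y\in K).\tag{15}$$

**Step 2.** Put $n_N:=0$. For $m>N$, let $n_m$ be the first index with $\sigma_{n_m}\ge1/q_m$. The sequence $\{n_m\}$ is nondecreasing and tends to infinity. Adaptedness gives $\sigma_{n_m}\le1/q_{m+1}$.

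We check that $x:=P\bar z_{n_m}$ satisfies (9). For $m=N$ this holds because $x=z_0\in K\cap E$. For $m>N$, (12) and (14) give $\|x\|\le1$ and $\Phi(\bar z_{n_m})\le6q_m$. The second condition in (9) then follows from (7). For the third,
$$\rho(x)=\rho(\bar z_{n_m})\le3\operatorname{dist}(\bar z_{n_m},K)\le3\sqrt6\cdot2^{-m}\le m^{-2}.$$

**Step 3.** Suppose $\|x\|\ge1/2$, and take $y$ from Lemma 4. Then $\|y\|\ge1/4$ and
$$\langle x,y\rangle=\tfrac12\big(\|x\|^2+\|y\|^2-\|x-y\|^2\big)\ge\|x\|\|y\|-\tfrac12h_m^2.$$
Let $n_m\le l\le n_{m+1}$. Then $\sigma_l\le1/q_{m+2}$, so $\sqrt{\sigma_l}\,\|Ly\|\le m^{-2}\|y\|$ by (10). Since $y\in E$, inequality (15) gives
$$\|P\bar z_l\|\|y\|\ge\langle\bar z_l,y\rangle\ge\|x\|\|y\|-\tfrac12h_m^2-m^{-2}\|y\|.$$
Dividing by $\|y\|$, we obtain
$$\|P\bar z_l\|\ge\|P\bar z_{n_m}\|-2h_m^2-m^{-2}.$$
By (13) and induction on $m$, the assumption $\|x\|\ge1/2$ holds at every stage, and $\|P\bar z_l\|\ge1-\varepsilon$ for all $l$. □

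**Theorem 2** *Let $\varepsilon\in(0,1)$, let $L$ have a scale of order $N\ge N(\varepsilon)$, and let $K$ be the quadratic cone (8). Consider (2) with $C=K$ and $b=0$. Let $\{x_n\}$ be generated from $x_0\in K\cap E$ by (PP), (PG), (CP), (DR) or (FI), under the standing step restrictions. For (PP) and (PG), assume also that $\{\lambda_n\}$ is adapted to the scale. Then $\{x_n\}$ converges weakly to the solution $0$, and*

$$\|x_n\|\ge(1-\varepsilon)\|x_0\|\qquad\forall n\ge0.\tag{16}$$

*For the first four methods, both conclusions also hold for the means $\sum_{i=1}^n\lambda_ix_i\big/\sum_{i=1}^n\lambda_i$.*

*Proof* **Step 1.** We show that the first four methods satisfy

$$\|x_n-y\|^2\le\|x_{n-1}-y\|^2+\lambda_n\|Ly\|^2-\tfrac16\lambda_n\Phi(x_n)\qquad\forall y\in K.\tag{17}$$

For (PP) and (PG), this follows from Lemma 1, since $x_n\in K$. For the other two methods put $v:=J_\lambda x_{n-1}$, so that $x_{n-1}=v+\lambda Av$.

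For (CP), two applications of (5) give
$$\|x_n-y\|^2\le\|x_{n-1}-y\|^2+\lambda\|Ly\|^2-\big(\lambda\|Lv\|^2+\|x_n-v\|^2\big).$$
Here $\lambda\Phi(x_n)=\lambda\|Lx_n\|^2\le2\lambda\|Lv\|^2+2\|x_n-v\|^2$, and (17) follows.

For (DR), put $v':=P_K(2v-x_{n-1})$, so that $x_n=x_{n-1}+v'-v$. Convexity of $f$ and the characterization of $P_K$ give
$$\langle x_{n-1}-v,v-y\rangle\ge\tfrac\lambda2\big(\|Lv\|^2-\|Ly\|^2\big),\qquad\langle2v-x_{n-1}-v',v'-y\rangle\ge0.$$
The two left-hand sides add up to $\langle x_{n-1}-x_n,x_n-y\rangle$. Hence
$$\|x_n-y\|^2\le\|x_{n-1}-y\|^2+\lambda\|Ly\|^2-D,\qquad D:=\lambda\|Lv\|^2+\|v'-v\|^2.$$
Since $\lambda\|A\|\le1$, we have $\|Lx_{n-1}\|\le2\|Lv\|$, and therefore
$$\lambda\|Lx_n\|^2\le\big(2\sqrt\lambda\,\|Lv\|+\|v'-v\|\big)^2\le5D.$$
Also
$$\operatorname{dist}(x_n,K)^2\le\|x_n-v'\|^2=\lambda^2\|Av\|^2\le\lambda\|Lv\|^2\le D.$$
As $\lambda\le1$, we get $\lambda\Phi(x_n)\le6D$, which proves (17).

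**Step 2.** For these four methods take
$$z_n=x_n,\qquad w_n=\lambda_n,\qquad\delta_n=\tfrac16\sum_{i=1}^n\lambda_i\Phi(x_i).$$
Then (11) is (17), and (12) is Jensen's inequality. Constant steps $\lambda\le1$ are adapted by Lemma 2(ii). Lemma 5 gives the lower bound for the means. By (17) with $y=0$, the norms $\|x_n\|$ decrease to a limit. Their weighted means have the same limit, which is therefore at least $(1-\varepsilon)\|x_0\|$. This proves (16).

**Step 3.** For (FI), take $w_n=\lambda\tau_n$. Then $\sigma_n=\lambda\tau_n^2$ and $\sigma_nx_n=\sigma_{n-1}x_{n-1}+w_nz_n$, so $x_n=\bar z_n$. We have $w_1\le1$, and $\tau_n\le\tau_{n-1}+1\le2\tau_{n-1}^2$ for $n\ge2$. Thus $\{w_n\}$ is adapted by Lemma 2(ii).

Given $y\in K$, put $u:=(1-\tau_n^{-1})x_{n-1}+\tau_n^{-1}y\in K$. Then $\tau_n(y_n-u)=z_{n-1}-y$ and $\tau_n(x_n-u)=z_n-y$. Apply (6) at $y_n$ with comparison point $u$, multiply by $\tau_n^2$, and use the convexity of $f$. This gives
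$$\|z_n-y\|^2+\sigma_n\|Lx_n\|^2\le\|z_{n-1}-y\|^2+\sigma_{n-1}\|Lx_{n-1}\|^2+w_n\|Ly\|^2.$$
So (11) and (12) hold with $\delta_n=\sigma_n\|Lx_n\|^2$, and Lemma 5 proves (16).

**Step 4.** In all cases $\{x_n\}$ is bounded. We claim that $Lx_n\to0$. For (FI) this follows from $\delta_n\le\|x_0\|^2$. For the other methods, (17) gives $\sum\lambda_n\|Lx_n\|^2<\infty$. This suffices for constant steps. For (PP) and (PG), we use in addition that $\|Lx_n\|$ is nonincreasing, by Lemma 1 with $y=x_{n-1}$.

By (7), $E\subset(\ker L)^\perp$. Since $K=(K\cap E)+E^\perp$, we have $x-P_Kx\in E$ for every $x$. A step of (PP) satisfies $x_n=P_K(x_{n-1}-\lambda_nAx_n)$. Thus each of the five methods only forms linear combinations of earlier points and adds vectors from $E$ and from the range of $A$. Consequently $x_n\in(\ker L)^\perp$. Every weak cluster point lies in $\ker L\cap(\ker L)^\perp=\{0\}$. Hence the iterates and their means converge weakly to $0$. □

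Specializing to a diagonal operator answers Q1.

**Theorem 3** *Let $\varepsilon\in(0,1)$ and $N\ge N(\varepsilon)$. The feasible cone $K$ of problem (4) has nonempty interior, and $0$ is the only solution. Assume $0<\lambda_n\le4^N$ and $\sum\lambda_n=\infty$ in (PP) and (PG), and $0<\lambda\le1$ in (CP), (DR) and (FI).*

*(i) From every nonzero $x_0\in K$, each of the five methods converges weakly to $0$ and satisfies (16). In particular, no subsequence converges strongly.*

*(ii) For arbitrary $x_0\in H$, the sequence generated by (PP) converges strongly if and only if $x_1=0$. This happens exactly when $x_0$ lies in the polar cone $K^\circ=\{x:\langle x,y\rangle\le0\ \forall y\in K\}$, which is closed and nowhere dense.*

*Proof* Let $\{e_k\}_{k>N}$ be the standard basis and let $Le_k=2^{-k}e_k$. With $q_k=4^{-k}$ this is a scale of order $N$ with $E=H$, and (8) is the feasible cone of (4). The vectors $\varphi_m$ are interior points of $K$, and $L$ is injective. Part (i) follows from Lemma 2(ii) and Theorem 2.

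For (ii), note that $x_1\in K$. If $x_1=0$, the sequence stays at $0$. Otherwise (i) applies from $x_1$. The relation $x_1=P_K(x_0-\lambda_1Ax_1)$ characterizes $x_1$. Hence $x_1=0$ exactly when $P_Kx_0=0$, that is, when $x_0\in K^\circ$.

If the closed set $K^\circ$ contained a ball with center $x$ and radius $r>0$, then $\langle x,y\rangle\le-r\|y\|$ for all $y\in K$. This is impossible, because the unit vectors $\varphi_m/\|\varphi_m\|\in K$ converge weakly to $0$. □

We turn to operators with closed range. From here until the end of Theorem 4, $B$ and $a$ are arbitrary and $C$ is given by (1). We may assume $H_2\ne\{0\}$. Put
$$t(x):=\langle a,x\rangle+\beta,\qquad s(x):=Bx+c,\qquad\rho(x):=\|s(x)\|-t(x).$$
For a unit vector $\nu\in H_2$, put $\psi_\nu(x):=t(x)-\langle\nu,s(x)\rangle$. On $C$ we have $0\le\psi_\nu\le2t$.

**Lemma 6** *Let $W$ be an affine subspace that meets $C$, and suppose $\rho\ge0$ on $W$. Then there are a unit vector $\nu$ and a constant $M$ such that $\psi_\nu(x)\le M\operatorname{dist}(x,W)$ for all $x\in C$.*

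*Proof* The convex set $\{(t(x),s(x)):x\in W\}$ misses the open convex cone $\{(t,s):\|s\|<t\}$. By the separation theorem, some nonzero continuous linear functional is nonnegative on the cone and nonpositive on the set. After normalization it has the form $(t,s)\mapsto t-\kappa\langle\nu,s\rangle$, with $\|\nu\|=1$ and $0\le\kappa\le1$.

The continuous affine function $\chi(x):=t(x)-\kappa\langle\nu,s(x)\rangle$ is nonpositive on $W$, hence constant there. It is nonnegative on $C$, so it vanishes on $W$. Therefore $|\chi|$ is bounded by a multiple of $\operatorname{dist}(\cdot,W)$. Finally, on $C$,
$$2\chi-\psi_\nu=t+(1-2\kappa)\langle\nu,s\rangle\ge0.\qquad\square$$

**Lemma 7** *Let $\nu$ be a unit vector, and let $x,x'\in C$ satisfy $\psi_\nu(x)\le\theta$, $\psi_\nu(x')\le\theta$ and $t(x')\le2t(x)$. Then $\rho\big((4x-x')/3\big)\le6\theta$.*

*Proof* Write $t,s$ and $t',s'$ for the values at $x$ and $x'$. Put $T:=4t-t'\ge2t\ge0$ and $Z:=4s-s'$. Since $\|s\|\le t$,
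$$\|s-t\nu\|^2\le2t\psi_\nu(x)\le2t\theta,$$
and likewise $\|s'-t'\nu\|^2\le4t\theta$. Hence
$$\|Z-T\nu\|^2\le(4\sqrt2+2)^2t\theta\le32T\theta,\qquad\langle\nu,Z-T\nu\rangle=\psi_\nu(x')-4\psi_\nu(x)\le\theta.$$
It follows that $\|Z\|^2\le T^2+34T\theta\le(T+17\theta)^2$. Thus $\rho((4x-x')/3)=(\|Z\|-T)/3\le6\theta$. □

**Theorem 4** *Let $L$ have closed range, let $C$ have the form (1), and suppose (2) has a solution. Then, for every $x_0\in H$, the sequences generated by (PP) and (PG) converge strongly to a solution.*

*Proof* If $L=0$, the sequences are constant from $n=1$, so assume $L\ne0$. The letter $M$ denotes constants independent of the iteration indices.

Fix a solution $x^*$ and put $p:=\nabla f(x^*)$. For $x\in C$,

$$f(x)-f(x^*)=\tfrac12\|L(x-x^*)\|^2+\langle p,x-x^*\rangle,\tag{18}$$

and both terms on the right are nonnegative. For $n\ge1$ put $\gamma_n:=f(x_n)-f(x^*)$ and $\Delta_n:=x_{n-1}-x_n$.

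Both methods satisfy (6). Thus the distance from $x_n$ to each solution is nonincreasing, $\{\gamma_n\}$ is nonincreasing, and $\sum\lambda_n\gamma_n<\infty$. Hence $\gamma_n\to0$. Moreover,

$$\sum_n\big(\|\Delta_n\|^2+\lambda_n\gamma_n\big)<\infty.\tag{19}$$

For (PP) this follows from (5) with $y=x^*$. For (PG), inequality (6) with $y=x_{n-1}$ gives $\|\Delta_n\|^2\le2\|L\|^{-2}(\gamma_{n-1}-\gamma_n)$ for $n\ge2$.

**Step 1.** There are $n_0\ge1$ and an infinite set $\Lambda$ of indices such that

$$t(x_l)\le2t(x_n)\qquad(l\in\Lambda,\ n_0\le n\le l).\tag{20}$$

Indeed, $\{t(x_n)\}_{n\ge1}$ is bounded and nonnegative. If its lower limit $t_*$ is positive, choose $n_0$ with $t(x_n)\ge2t_*/3$ for $n\ge n_0$, and let $\Lambda=\{l:t(x_l)\le4t_*/3\}$. If $t(x_l)=0$ infinitely often, use those indices. In the remaining case, $t_*=0$ and $t(x_n)>0$ from some $n_0$ on. Then infinitely many $l$ satisfy $t(x_l)=\min_{n_0\le n\le l}t(x_n)$.

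**Step 2.** We choose a point $x^\circ\in C$, a unit vector $\nu$, and a nonincreasing sequence $\{\theta_n\}$ with $\psi_\nu(x_n)\le\theta_n$.

*Case 1: $\rho\ge0$ on $H$.* Lemma 6 with $W=H$ allows $\theta_n=0$. Take $x^\circ=x^*$.

*Case 2: some solution $x^\circ$ has $\rho(x^\circ)<0$.* Take any $\nu$ and the constant sequence $\theta_n=2\sup_{i\ge1}t(x_i)$.

*Case 3: $\rho(x^\circ)<0$ for some $x^\circ$, but for no solution.* If $p=0$, let $W=x^*+\ker L$. All points of $W\cap C$ are solutions, so $\rho\ge0$ on $W$. Because $L$ has closed range,
$$\operatorname{dist}(x_n,W)\le M\|L(x_n-x^*)\|.$$
By Lemma 6 and (18), we can take $\theta_n=M\sqrt{\gamma_n}$.

If $p\ne0$, let $W=x^*+p^\perp$. This supporting hyperplane contains no interior point of $C$, so again $\rho\ge0$ on $W$. By (18), $\operatorname{dist}(x_n,W)\le\gamma_n/\|p\|$. We can therefore take $\theta_n=M\gamma_n$.

Put $\eta_n:=0$ in Case 1, and $\eta_n:=6\theta_n/|\rho(x^\circ)|$ otherwise. The sequence $\{\eta_n\}$ is nonincreasing, and

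$$\eta_n^2\|L(x^\circ-x^*)\|^2+\eta_n\langle p,x^\circ-x^*\rangle\le M\gamma_n.\tag{21}$$

Indeed, the left side vanishes in Cases 1 and 2, by (18). In Case 3 the bound follows from the choice of $\theta_n$.

**Step 3.** Let $l\in\Lambda$ and $n_0\le n\le l$, and define
$$y:=\frac1{1+\eta_n}\Big(\frac{4x_n-x_l}3+\eta_nx^\circ\Big).$$
Since $\theta_l\le\theta_n$, Lemma 7, (20) and the convexity of $\rho$ show that $y\in C$. Since $\gamma_l\le\gamma_n$, formula (18) gives
$$\|L(y-x^*)\|\le\tfrac53\sqrt{2\gamma_n}+\eta_n\|L(x^\circ-x^*)\|,\qquad\langle p,y-x^*\rangle\le\tfrac43\gamma_n+\eta_n\langle p,x^\circ-x^*\rangle.$$
By (21), $f(y)-f(x^*)\le M\gamma_n$. Inequality (6) now yields
$$2\langle\Delta_n,y-x_n\rangle\le\|\Delta_n\|^2+M\lambda_n\gamma_n.$$
Multiply this by $3(1+\eta_n)$ and use the identities
$$3(1+\eta_n)(y-x_n)=(x_n-x_l)-3\eta_n(x_n-x^\circ),$$
$$2\langle\Delta_n,x_n-w\rangle=\|x_{n-1}-w\|^2-\|x_n-w\|^2-\|\Delta_n\|^2\qquad(w\in H).$$
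With $D_n:=\|x_n-x^\circ\|^2$, we obtain

$$\|x_{n-1}-x_l\|^2-\|x_n-x_l\|^2\le3\eta_n(D_{n-1}-D_n)+M\big(\|\Delta_n\|^2+\lambda_n\gamma_n\big).\tag{22}$$

**Step 4.** For $n_0\le i<l$ with $l\in\Lambda$, summing (22) gives
$$\|x_i-x_l\|^2\le3\sum_{n=i+1}^l\eta_n(D_{n-1}-D_n)+M\sum_{n>i}\big(\|\Delta_n\|^2+\lambda_n\gamma_n\big).$$
In Case 1 the first sum is zero. In Case 2 the sequence $\{D_n\}$ decreases to a limit $D_\infty$, and the sum is at most $\eta_1(D_i-D_\infty)$. In Case 3, summation by parts bounds it by $\eta_{i+1}D_i$, where $\eta_i\to0$ and $\{D_i\}$ is bounded. Together with (19), this shows that
$$\lim_{i\to\infty}\ \sup_{l\in\Lambda,\ l>i}\|x_i-x_l\|=0.$$
Since $\Lambda$ is infinite, $\{x_n\}$ is a Cauchy sequence. Its limit belongs to $C$ and is a solution, because $\gamma_n\to0$. □

Combining the two directions answers Q2.

**Theorem 5** *Let $L:H\to H_1$ be a bounded linear operator, and fix $\lambda_n>0$ with $\sum\lambda_n=\infty$. The following are equivalent.*

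*(i) $L$ has closed range.*

*(ii) For every $b$ and every set $C$ of the form (1) for which (2) is solvable, (PP) converges strongly from every starting point.*

*(iii) For $b=0$ and every quadratic cone $C$ with nonempty interior, the $\lambda_n$-weighted means of (PP) converge strongly from every starting point in $C$.*

*If $\lambda_n\|L\|^2\le1$ for all $n$, the same equivalence holds for (PG).*

*Proof* Theorem 4 shows that (i) implies (ii). Condition (ii) implies (iii), since $0$ is a solution and weighted means preserve limits. If (i) fails, Lemma 2(i) provides a scale of order $N=N(1/2)$ to which $\{\lambda_n\}$ is adapted. Its cone (8) has the nonzero interior point $\varphi_N\in E$. Theorem 2 with $x_0=\varphi_N$ then contradicts (iii). □

## Application to feasibility and fixed point problems

We now determine how many second-order cone constraints are needed for the behavior in Theorem 1.

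**Problem 1** *Given a closed convex set $C$ and a closed affine subspace $V$ with $C\cap V\ne\emptyset$, find a point of $C\cap V$ by the iteration*

$$x_n=P_C\circ P_Vx_{n-1}.\tag{23}$$

**Theorem 6** *(i) If $C$ has the form (1), then (23) converges strongly to a point of $C\cap V$, for every closed affine subspace $V$ meeting $C$ and every $x_0$.*

*(ii) Let $H$, $K$ and $L$ be as in Theorem 3 and its proof. In $H\times\mathbb R$, put*
$$C:=\{(x,r):x\in K,\ \|Lx\|\le r\},\qquad V:=H\times\{0\}.$$
*Then $C$ is the intersection of two quadratic cones, $V$ is a hyperplane, and $C\cap V=\{0\}$. For every starting point in the open dense set $(H\setminus K^\circ)\times\mathbb R$, the sequence (23) and its Cesàro means converge weakly to $0$, but not strongly.*

*Proof* (i) As noted in the Introduction, (23) is (PG) with unit step for an orthogonal projection $L$. Its range is closed, so Theorem 4 applies.

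(ii) Injectivity of $L$ gives $C\cap V=\{0\}$. Minimizing first over the last coordinate, we find
$$P_C(x,0)=(u,\|Lu\|),\qquad u=\operatorname{argmin}_{y\in K}\big[\|y-x\|^2+\|Ly\|^2\big].$$
The first components $u_n$ of (23) are thus the iterates of (PP) for (4), with unit step. If $u_0\notin K^\circ$, then $0\ne u_1\in K$ by Theorem 3. By Theorem 2 applied from $u_1$, the sequence $\{u_n\}$ and its Cesàro means converge weakly, but not strongly, to $0$. The second components $\|Lu_n\|$ tend to $0$ by Step 4 of its proof. □

**Remark 1** *In (3), take the whole space as ambient set, $T_1=T_2=I$, and both monotone operators equal to zero. Let $g$ be the objective of (4), extended by $+\infty$ outside its feasible cone. With $\alpha_n\equiv0$, the scheme reduces to (PP). Theorem 3 therefore shows that the viscosity term in [18] cannot be omitted, even for data of degree two. Method (CP) gives a similar example for composite operators: $P_K$ and $J_\lambda$ are firmly nonexpansive, $J_\lambda$ is linear, and their only common fixed point is $0$. Yet no orbit of $P_K\circ J_\lambda$ starting in $K\setminus\{0\}$ converges in norm.*

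**Remark 2** *The positive half of the criterion is stated only for (PP) and (PG). We have not decided whether closed range also guarantees strong convergence of (DR) and (FI) under the constraint (1).*
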